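\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sym}{\mathfrak{S}_3}

\title{Limits on Computing and Realizing the Causal Rate Distortion Function of a Markov Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The causal rate distortion function (RDF) of a stationary Markov source on $N$ letters is considered. Approximating it to a precision given in binary is shown to be EXPTIME-complete, even for Hamming distortion, strictly positive transition matrices, and any fixed rational distortion level in $(0,1)$. Hence, with no complexity assumption, it has no general formula that can be evaluated in polynomial time. At precision $N^{-\alpha}$ the same problem is PSPACE-complete. For general single-letter distortion, fixed precision takes quasi-polynomial time, which is nearly optimal under the exponential time hypothesis. In that setting, a filter within $\epsilon$ of the causal RDF needs $N^{\Theta(\log N/\epsilon)}$ states in the worst case, for large $N$ and $N^{-1/5}\le\epsilon\le1$.
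\end{abstract}

\section{Introduction}
On finite alphabets, both rate distortion theory and filtering theory come with algorithms. The RDF of a memoryless source is the value of a small convex program \cite{blahut}. The Bayesian filter of a Markov chain is a recursion with one coordinate per letter.

The causal RDF, which goes back to Gorbunov and Pinsker \cite{gp}, joins the two subjects. Stavrou and Charalambous \cite{sc} propose to use its minimizing kernel as a filter. They give conditions for a minimizer to exist, and for the stationary case they state a closed form. For a single-letter distortion $\rho$ it reads
\begin{equation}\label{tilt}
q_t^*(y_t|y^{t-1},x_t)=\frac{e^{s\rho(x_t,y_t)}\nu_t^*(y_t|y^{t-1})}{\sum_y e^{s\rho(x_t,y)}\nu_t^*(y|y^{t-1})},\qquad s\le0 .
\end{equation}
The output law $\nu_t^*$ is left implicit, and it may depend on the entire past. One would like to improve (\ref{tilt}) to a solution that can be evaluated efficiently and realized by a small filter. This paper determines how far that is possible for finite Markov sources.

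Explicit or efficient solutions are known in special cases. Stavrou, Kourtellaris and Charalambous \cite{skc} solve the binary symmetric Markov source. Tanaka, Kim, Parrilo and Mitter \cite{tkpm} reduce the Gauss--Markov case to a semidefinite program, although the simpler reverse water-filling formula fails there \cite{stt}. For general sources, later characterizations add a backward recursion to the exponent in (\ref{tilt}) \cite{sccl,ssm}, or use dynamic programming on posterior distributions \cite{hcs,mx}. These works leave open whether an efficient general method exists. PSPACE-hardness is known for partially observed control \cite{pt}, where the actions move the state, and for causal couplings of two prescribed laws \cite{cd}. In the causal RDF the source is uncontrolled and the output law is free. We know of no earlier proof of hardness for it.

We prove the following, with $N$ the alphabet size.
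\begin{enumerate}
\item[1)] For Hamming distortion, positive transition matrices and any fixed rational $D\in(0,1)$, approximating the causal RDF is EXPTIME-complete when the precision is written in binary. It is PSPACE-complete at precision $N^{-\alpha}$, for every fixed rational $\alpha>0$ (Theorem~\ref{main}).
\item[2)] For general single-letter distortion and fixed precision, time $N^{O(\log N)}$ suffices, up to a polynomial in the input length. Under the exponential time hypothesis, this exponent is optimal up to a power of $\log\log N$ (Theorems~\ref{upper} and~\ref{eth}).
\item[3)] For general single-letter distortion, large $N$ and $N^{-1/5}\le\epsilon\le1$, the worst-case number of states of an $\epsilon$-optimal filter is $N^{\Theta(\log N/\epsilon)}$ (Theorem~\ref{memory}). Under Hamming distortion, precision $N^{-\alpha}$ can require $2^{N^{\Omega(1)}}$ states (Theorem~\ref{hammem}).
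\end{enumerate}
The lower bounds in 2) and 3) use irreducible periodic sources. All results concern families with growing $N$, and not one fixed source.

The idea behind 1) is that a source can audit its filter. The source secretly selects two instants and rewards a consistent pair of outputs there. The filter sees the selection. But if it is consistent only where it is audited, its output reveals the selection, which costs mutual information. An optimal filter must therefore be consistent everywhere. Causality supplies a second kind of audit: a filter that tracks a freshly drawn symbol produces an unpredictable output. With both audits, the filter can be made to write out an interactive proof and to toss the verifier's coins honestly.

We use the interactive proofs of Fortnow and Lund \cite{fl}. To give the audited symbols a law that is known in advance, we permute colors at random, as in the zero-knowledge proof of Goldreich, Micali and Wigderson \cite{gmw}. Broadbent and Grilo \cite{bg} make a similar use of local simulation for the quantum marginal problem.

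Section~\ref{form} gives the definitions and Section~\ref{approx} the algorithms. Sections~\ref{ham} and~\ref{fixed} prove the hardness results. Section~\ref{real} treats realization.

\section{Problem Formulation}\label{form}
Logarithms are natural, $h$ is the binary entropy, $\KL$ is relative entropy, and $\|\cdot\|$ is total variation distance. The alphabets ${\cal X},{\cal Y}$ are finite, and $N=\max\{|{\cal X}|,|{\cal Y}|,3\}$. The source $X_1,X_2,\ldots$ is a stationary Markov chain with transition matrix $P$ and marginal $\pi$. The distortion is a function $\rho:{\cal X}\times{\cal Y}\to[0,1]$ with $\min_y\rho(x,y)=0$ for every $x$. Hamming distortion means ${\cal Y}={\cal X}$ and $\rho(x,y)=\one\{x\ne y\}$.

\subsection{Causal Rate Distortion Function}
\begin{definition}
A kernel is causal if it has the form $\prod_{t=1}^nq_t(y_t|y^{t-1},x^t)$. For $D\in[0,1]$, let $R_n^c(D)$ be the minimum of $\frac1nI(X^n;Y^n)$ over causal kernels with $\frac1n\sum_t\E\rho(X_t,Y_t)\le D$. The causal RDF is $R^c(D)=\lim_nR_n^c(D)$.
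\end{definition}

Causal kernels form a polytope, on which mutual information is convex. So $R_n^c$ is convex, with values in $[0,\log N]$. The limit exists by Lemma~\ref{block}.

\begin{definition}
The gap problem has as input rational $P,\pi,\rho,D,R$ and $\epsilon\in(0,1]$, listed entry by entry in binary, of total length $\ell$. The task is to distinguish $R^c(D)\le R$ from $R^c(D)\ge R+\epsilon$.
\end{definition}

\begin{definition}
An $M$-state filter draws $(Y_t,S_t)$ from a kernel $q_t(\cdot|S_{t-1},X_t)$, where $S_t\in\{1,\ldots,M\}$ and $S_0$ is independent of the source. It is $\epsilon$-optimal at $D$ if
\[
\limsup_n\frac1n\sum_{t\le n}\E\rho(X_t,Y_t)\le D,\qquad
\limsup_n\frac1nI(X^n;Y^n)\le R^c(D)+\epsilon .
\]
\end{definition}
Thus randomization and a clock are free of charge.

\subsection{Standard Facts}
\begin{enumerate}
\item[(F1)] Kernels $q_t(y_t|y^{t-1},x_t)$ suffice. Replacing $q_t$ by the conditional law of $Y_t$ given $(Y^{t-1},X_t)$ preserves the law of every $(X_t,Y^t)$. Also $I(X^n;Y^n)\ge\sum_tI(X_t;Y_t|Y^{t-1})$, with equality after the replacement.
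\item[(F2)] If two laws of $(X^n,Y^n)$ are at distance $\theta$, their mutual informations differ by $O(n\sqrt\theta\log N)$. Indeed, entropies on a set of size $a$ differ by at most $\theta\log a+2\sqrt\theta$.
\item[(F3)] $\KL(p\|p')\ge\E_p\phi-\log\E_{p'}e^{\phi}$ for every $\phi$, and $\|p-p'\|\le\sqrt{\KL(p\|p')}$.
\item[(F4)] If $U_1,\ldots,U_k$ are independent, then $I(U^k;Y)\ge\sum_iI(U_i;Y)$.
\end{enumerate}

\begin{remark}\label{fresh}
Each periodic source built below has a bounded stopping time after which it starts afresh, at the beginning of a period and independently of its past. Condition on the letters up to that time and delete boundedly many letters. This changes total information and total distortion by amounts bounded independently of the horizon. It preserves causality and the $M$-state property. We therefore analyze these sources from a fresh start.
\end{remark}

\section{Approximation of Causal Rate Distortion Function}\label{approx}
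The first lemma is the usual block argument. A bound of the same order in $n$ for zero-delay codes appears in \cite{wly}.

\begin{lemma}\label{block}
$R^c(D)\le R_n^c(D)\le R^c(D)+(\log N)/n$. Using an optimal kernel of length $n$ independently on successive blocks gives rate at most $R_n^c(D)$.
\end{lemma}
\begin{proof}
Information is subadditive when kernels act independently on blocks. So $nR_n^c(D)$ is subadditive, and $R^c=\inf_nR^c_n$.

Conversely, cut a causal pair $(X^{kn},Y^{kn})$ into $k$ blocks $B$. Each source block shares at most $\log N$ nats with the earlier ones. Hence
\[
I(X^{kn};Y^{kn})\ge\sum_B\big(H(X_B)-\log N-H(X_B|Y_B)\big).
\]
By the Markov property, the kernel from $X_B$ to $Y_B$ is causal. Convexity gives $R^c_{kn}(D)\ge R_n^c(D)-(\log N)/n$. Let $k\to\infty$.
\end{proof}

\begin{theorem}\label{upper}
$R^c(D)$ can be computed to within $\epsilon$ under each of the following bounds: time $N^{O(\log N/\epsilon)}{\rm poly}(\ell)$; space ${\rm poly}(\ell,1/\epsilon)$; time $2^{{\rm poly}(\ell)}$.
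\end{theorem}
\begin{proof}
It suffices to compute $R_n^c(D)$ to within $\epsilon/2$ for $n=\lceil2\log N/\epsilon\rceil$. This is a convex minimization over a rational polytope in at most $N^{2n}$ variables, with the modulus of continuity (F2). The ellipsoid method \cite{gls} gives the first bound.

For $\lambda\ge0$, let $V_k(p)$ be the minimum of $I(X^k;Y^k)+\lambda\sum_{t\le k}\E\rho(X_t,Y_t)$ when $X_1\sim p$. Then $V_0=0$ and, by (F1),
\[
V_k(p)=\min_{q(y|x)}\Big\{I(X_1;Y_1)+\lambda\E\rho(X_1,Y_1)+\sum_y\PP(Y_1=y)V_{k-1}(p_yP)\Big\},
\]
where $p_y$ is the posterior of $X_1$. For $D>0$, convexity gives
\[
R_n^c(D)=\max_{0\le\lambda\le(\log N)/D}\{V_n(\pi)/n-\lambda D\},
\]
and the expression in braces is $1$-Lipschitz in $\lambda$. For $D=0$, take $\lambda=0$ and allow only pairs with $\rho=0$.

By (F2), moving $p$ or the rows of $q$ by $\theta$ changes the cost of any fixed continuation by $O((\lambda+\log N)n\sqrt\theta)$. Rounding at all $n$ levels costs at most $n$ times as much. So $\lambda$, $p$, $q$ and all values can be restricted to grids described by ${\rm poly}(\ell)$ bits. Depth-first evaluation uses space $n\,{\rm poly}(\ell)$. Tabulating $V_1,\ldots,V_n$ uses time $n2^{{\rm poly}(\ell)}=2^{{\rm poly}(\ell)}$.
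\end{proof}

\section{Hardness under Hamming Distortion}\label{ham}

\subsection{Games against Chance}
\begin{definition}
A game is a circuit recognizing a set of legal moves $(s,c,s')\in\{0,1\}^m\times\{0,1,2\}\times\{0,1\}^m$. In state $s$, chance draws a uniform trit $c$, and the player then chooses the next state $s'$. The game is safe if, from some state, some strategy always moves legally. It is $\tau$-losing if, from every state, every strategy makes its first $\tau$ moves legally with probability at most $1/2$.
\end{definition}

The next lemma is the protocol of \cite{fl} in the form we need.

\begin{lemma}\label{game}
For every language in {\rm EXPTIME} there is a polynomial-time map from words to games and binary integers $\tau$, such that members give safe games and nonmembers give $\tau$-losing games. For a language in {\rm PSPACE}, $\tau$ can be taken polynomially bounded.
\end{lemma}
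\begin{proof}
By \cite{cks}, the language is decided by an alternating machine in polynomial space and time $t$, where $t$ is exponential, respectively polynomial. Give each configuration $x$ two successors, halting configurations being their own. Let $f_0(x)$ be the bit of $x$ that marks acceptance. Let $f_{i+1}(x)$ be the AND or the OR, according to another bit of $x$, of $f_i$ at the successors. Membership means $f_t=1$ at the initial configuration.

Over $\mathbb F=\mathbb F_{3^k}$, the multilinear extensions satisfy
\[
\hat f_{i+1}(\zeta)=\sum_{x,y,y',\omega}\ \prod_l\big(\zeta_lx_l+(1-\zeta_l)(1-x_l)\big)\,
\Psi(x,y,y',\omega)\,G\big(x,\hat f_i(y),\hat f_i(y')\big).
\]
The sum is over Boolean strings. Here $G$ arithmetizes the choice of AND or OR, and $\Psi$ is the product of the gate constraints of a circuit computing the successors $y,y'$, with gate values $\omega$. The summand has polynomial degree.

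The sum-check protocol \cite{lfkn} reduces a claimed value of $\hat f_{i+1}$ to a claimed value of the summand at one random point. The prover then sends the restriction of $\hat f_i$ to the line through the two arguments. The verifier checks the claim against it, and takes its value at a random point of the line as the next claim. Claims about $\hat f_0$ are checked directly. An honest prover with a true claim always passes. At each level, a false claim passes the checks and becomes true with probability at most ${\rm poly}/|\mathbb F|$. A polynomial $k$ makes the total error at most $1/2$.

The verifier stores only counters, one claim, one random point and the last message. Let this memory be the state. A move supplies one random trit, and any message that is due. It is legal if the memory is updated correctly and no check fails. A step counter restarts the protocol after each run, and a run has $t\cdot{\rm poly}$ moves. From any state, a legal play of two run lengths contains a complete run. Take this number as $\tau$.
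\end{proof}

\begin{lemma}\label{graph}
From a game one can build in polynomial time a graph without isolated vertices, with a triangle $o_0,o_1,o_2$ and vertices $v_1,\ldots,v_m,z,v'_1,\ldots,v'_m$, with the following property. Color $o_i$ by $i$ and the other listed vertices by $(s,c,s')\in\{0,1,2\}^{2m+1}$. This extends to a proper $3$-coloring if and only if $(s,c,s')$ is a legal move.
\end{lemma}
\begin{proof}
Use the standard reduction from circuit satisfiability \cite{gjs}. In it, a Boolean variable is a pair of vertices $x,\bar x$ forming a triangle with $o_2$, and color $1$ means true. Represent $c$ by variables $x_0,x_1,x_2$, of which the circuit requires exactly one to be true. Join $z$ to $x_0$ and $\bar x_1$, and join a new vertex to $z$, $o_1$ and $x_2$. Color $c$ at $z$ then forces $x_c$ to be true, and it is compatible with the other two being false.
\end{proof}

\subsection{Transcripts}
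Time is divided into rounds of $T$ slots. The variables of round $r$ are a color $\gamma_r(v)$ for each vertex and a permutation $g_r\in\Sym$ of the colors. A round begins with its \emph{opening slots}. Opening slot $u$ names a tuple of $d_u\le3$ variables and has a set $\Lambda_u$ of allowed values.
\begin{enumerate}
\item[1)] The first slot is the \emph{chance slot}. It names $\gamma_r(z)$, and $\Lambda_u=\{0,1,2\}$.
\item[2)] For each edge $vv'$, a slot names $(\gamma_r(v),\gamma_r(v'))$. Here $\Lambda_u$ consists of the six pairs of distinct colors.
\item[3)] For each pair $(v,v')$ of the form $(o_i,o_i)$ or $(v'_i,v_i)$, a slot names $(\gamma_r(v),g_r,\gamma_{r+1}(v'))$. Here $\Lambda_u$ consists of the $18$ triples $(a,g,g(a))$.
\end{enumerate}
The round ends with one \emph{closing slot} for each of its variables.

Let $(\sigma,\sigma')\in\Sym^2$ act on values of types 1) and 2) through $\sigma$, and on type 3) by
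\begin{equation}\label{action}
(a,g,a')\mapsto(\sigma a,\sigma'g\sigma^{-1},\sigma'a').
\end{equation}
This action is coordinatewise, and it is transitive on every $\Lambda_u$.

A \emph{visible letter} is a pair consisting of a slot and an allowed value for it. Placed in its own slot, it carries that value. Any other letter in the slot carries no value. A \emph{test} is a triple $(r,u,j)$ with $j\le d_u$. A sequence of letters passes the test if slot $u$ of round $r$ carries a value $y$, and the closing slot of the $j$th variable named by $u$ carries $y_j$. Round $r$ is \emph{valid} if all tests $(r,u,j)$ pass.

For a random sequence $Y$, let $Y_{<r}$ be its first $r-1$ rounds and $C_r$ its letter in the chance slot of round $r$. Let ${\sf U}$ be uniform on the three visible letters of that slot. Define
\[
\delta_r=\|{\rm Law}(Y_{<r},C_r)-{\rm Law}(Y_{<r})\times{\sf U}\|,\qquad
\kappa_r=\PP(\mbox{round $r$ is invalid})+\delta_r .
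\]

\begin{lemma}\label{transcript}
1) If the game is safe, there is a law $\nu$ for $Y$ under which every $\kappa_r=0$, and each opening slot $u$ of round $r$ is uniform on $\Lambda_u$ given $Y_{<r-1}$.

2) If the game is $\tau$-losing, then for every $Y$, any $\tau+1$ consecutive $\kappa_r$ sum to at least $1/2$.
\end{lemma}
\begin{proof}
1) Play a deterministic safe strategy against independent trits $c_r$, and let $\gamma_r^0$ be a proper coloring determined by move $r$. Take independent uniform $\sigma_r\in\Sym$. Fill all slots according to $\gamma_r=\sigma_r\gamma_r^0$ and $g_r=\sigma_{r+1}\sigma_r^{-1}$. All rounds are valid. The past $Y_{<r}$ is a function of $c_1,\ldots,c_{r-1}$ and $\sigma_1,\ldots,\sigma_r$, so $C_r=\sigma_r(c_r)$ is uniform given it. The pair $(\sigma_r,\sigma_{r+1})$ is independent of $Y_{<r-1}$ and the trits together. Transitivity gives the last claim.

2) Read $\gamma_r,g_r$ from the closing slots and put $\sigma_r(i)=\gamma_r(o_i)$. Let $s_r,s_r'$ be the colors that $\sigma_r^{-1}\gamma_r$ gives to $(v_i)$ and $(v_i')$, and put
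\begin{equation}\label{decode}
c_r=(g_{r-1}\sigma_{r-1})^{-1}(C_r).
\end{equation}
Use a fixed default permutation, state or trit whenever one is undefined. If rounds $r-1$ and $r$ are valid, then $\sigma_r=g_{r-1}\sigma_{r-1}$, $s_r=s'_{r-1}$, and $(s_r,c_r,s_r')$ is legal by Lemma~\ref{graph}.

Consider rounds $r_0,\ldots,r_0+\tau$. Modify the law of $Y$ by drawing $C_r$ from ${\sf U}$, independently of the past, for $r_0<r\le r_0+\tau$. Keep all other conditional laws. A step-by-step coupling shows that the law moves by at most $\sum\delta_r$. Now each $c_r$ is uniform given the past, so $(s'_r)$ is the play of a randomized strategy started at $s'_{r_0}$. Under the modified law, all $\tau+1$ rounds are therefore valid with probability at most $1/2$. A union bound finishes the proof.
\end{proof}

\subsection{Construction of the Source}
Fix $\lambda=6\log6$ and any integer $L\ge768e^\lambda T$. Let $Z_1,Z_2,\ldots$ be independent \emph{seeds}. Each is $\bot$ with probability $1/2$. Otherwise it is $(u,j)$, with $u$ a uniform opening slot and $j$ uniform in $\{1,\ldots,d_u\}$.

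The source starts out \emph{free}. If it is free at the start of round $r-1$ and $Z_{r-1}=(u,j)$, it \emph{inspects} the test $(r,u,j)$ as follows.
\begin{enumerate}
\item[1)] It draws a uniform \emph{label} $A\in\Lambda_u$. This is done at once, unless $u$ is the chance slot. In that case $A$ is drawn only in the chance slot of round $r$.
\item[2)] In slot $u$ of round $r$ it emits the visible letter with value $A$.
\item[3)] Only after this does it consult $j$. In the closing slot of the $j$th variable it emits the visible letter with value $A_j$. It is free again when that round ends.
\end{enumerate}
An inspection occupies two or three rounds. At all other times the source emits a \emph{hidden letter}. A hidden letter records the current slot, the next visible letter due (or ``chance'', or ``none''), and whether it is due in this round or the next. It also records a \emph{tag} $\Xi_t$. The tags are independent and uniform on $\{1,\ldots,L\}$.

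Each letter determines the law of the next one. Restricted to the letters that occur, the source is an irreducible Markov chain with $L\le N=O(T^2L)$. We use Hamming distortion.

For $a,y\in\Lambda_u$, let $\mu(a,y)$ be the fraction of coordinates in which they agree. Put
\[
w(a,y)=e^{\lambda(\one\{a=y\}+\mu(a,y))},\qquad
\Phi_u=\sum_{a\in\Lambda_u}w(a,y),\qquad W_u(a|y)=\frac{w(a,y)}{\Phi_u}.
\]
The weights are integers. By transitivity $\Phi_u$ does not depend on $y$, so $W_u$ is a symmetric stochastic matrix. The quantities
\[
I_u=\log|\Lambda_u|-H(W_u(\cdot|y)),\qquad
b_u=\sum_aW_u(a|y)\big(\one\{a=y\}+\mu(a,y)\big)
\]
do not depend on $y$ either, and
\begin{equation}\label{identity}
I_u-\lambda b_u=\log(|\Lambda_u|/\Phi_u).
\end{equation}
Let $f_u$ be the stationary probability of the visible letters of opening slot $u$. Set
\[
R_0=\sum_uf_uI_u,\qquad D_0=1-\sum_uf_ub_u .
\]
The rationals $f_u$ and $D_0$ are computable in time polynomial in $N$. Since $b_u\le2$ and an inspection lasts at least $2T$ steps, $D_0\ge1-1/T$.

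\subsection{Achievability}
\begin{lemma}\label{achieve}
If the game is safe, then $R^c(D_0)\le R_0$.
\end{lemma}
\begin{proof}
Take $\nu$ from Lemma~\ref{transcript}. The \emph{window} of an inspection runs from the slot in which its label is drawn through its opening slot. Windows are disjoint. At the start of a window the filter reads $u$ and $A$ from the source letter. It draws its outputs for the whole window from $\nu$ conditioned on its past outputs, reweighted by $|\Lambda_u|W_u(A|y)$, where $y$ is the output in the opening slot. This is a probability law, because $y$ is conditionally uniform by Lemma~\ref{transcript} and $W_u$ is doubly stochastic. Outside windows, the filter follows $\nu$ conditioned on its past outputs. The kernel is causal.

The factors $|\Lambda_u|$ cancel the uniform probabilities of the labels. So the joint law can also be described as follows: $Y\sim\nu$ is independent of the seeds and tags, and each label is drawn independently from $W_u(\cdot|y)$. The source is a function of the seeds, tags and labels. Hence each inspection of slot $u$ contributes at most $I_u$ to the mutual information. Since $j$ is uniform and independent of $(A,y)$, it contributes $b_u$ expected matches $X_t=Y_t$. Such inspections occur at rate $f_u$ per letter. The claim follows, since the convex function $R^c$ is continuous at $D_0>0$.
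\end{proof}

\subsection{Converse}
For a causal kernel on $n$ rounds, write $X=X^{nT}$, $Y=Y^{nT}$, and
\[
{\cal E}=I(X;Y)+\lambda\sum_t\PP(X_t\ne Y_t)-nT(R_0+\lambda D_0),\qquad
\bar\kappa=\frac1n\sum_{r=4}^{n-1}\kappa_r .
\]

\begin{lemma}\label{converse}
For every game and every causal kernel,
\[
\frac{\cal E}{nT}\ge10^{-6}\Big(\frac{\bar\kappa}{T}\Big)^2-o(1),
\]
where $o(1)\to0$ as $n\to\infty$, uniformly in the kernel.
\end{lemma}
\begin{proof}
Consider the inspections of tests in rounds up to $n-1$, and let ${\bf A}$ be the list of their labels. Other inspections contribute $O(1)$ matches. The output depends on $(Z,{\bf A},\Xi)$ only through $X$, and $\Xi$ is independent of $(Z,{\bf A})$. Thus
\begin{equation}\label{split}
I(X;Y)\ge I(Z;Y)+I({\bf A};Y|Z)+I(\Xi;Y).
\end{equation}
Let $F$ be the expected number of tests in rounds $4,\ldots,n-1$ that $Y$ fails. Let $F'$ be the expected number of the considered inspections whose test $Y$ fails.

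\emph{Step 1: hidden letters.} Apply (F3) given $Y_t$, with $\phi=\lambda$ if $Y_t$ is hidden with tag $\Xi_t$, and $\phi=0$ otherwise. This gives
\[
I(\Xi_t;Y_t)\ge\lambda\PP(X_t=Y_t,\ X_t\mbox{ hidden})-\frac{e^\lambda}{L}\PP(Y_t\mbox{ hidden}).
\]
Every slot belongs to a test of its own round, a hidden output makes that test fail, and a test involves two slots. By (F4),
\begin{equation}\label{hidden}
I(\Xi;Y)-\lambda\E\#\{\mbox{hidden matches}\}\ge-2e^\lambda F/L-o(n).
\end{equation}

\emph{Step 2: visible letters.} For an inspection of $(r,u,j)$, let $y,y'$ be the values that $Y$ carries in its opening and closing slots. An equality with a missing value counts as false. Define weights on $\Lambda_u$ by
\[
\tilde w(a)=\begin{cases}
w(a,y)\,e^{\lambda(\one\{a_j=y'\}-\one\{a_j=y_j\})}&\mbox{if $y$ exists},\\
e^{\lambda\one\{a_j=y'\}}&\mbox{otherwise}.
\end{cases}
\]
Let $\tilde\Phi$ be their sum and $\tilde W=\tilde w/\tilde\Phi$. The source has not consulted $j$ by the opening slot. By causality, $j$ is therefore independent of $(A,y)$, given that slot $u$ of round $r$ is inspected. So $\one\{A_j=y_j\}$ averages to $\mu(A,y)$, and
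\begin{equation}\label{mean}
\E\log\tilde w(A)=\lambda\,\E[\one\{A=y\}+\one\{A_j=y'\}].
\end{equation}

If the test passes, then $\tilde\Phi=\Phi_u$ and $\tilde W=W_u(\cdot|y)$. We claim that $\tilde\Phi\le\frac34\Phi_u$ if it fails. Note that $e^{\lambda/3}=36$ and $e^{2\lambda}\le\Phi_u\le2e^{2\lambda}$. If $y$ is missing, then $\tilde\Phi\le18e^\lambda$, which is enough. Otherwise the weight of $a=y$ drops from $e^{2\lambda}$ to $e^\lambda$. Any weight that increases has $\mu(a,y)\le2/3$, so it ends at most $e^{5\lambda/3}$. Hence
\[
\tilde\Phi\le\Phi_u-e^{2\lambda}+18e^{5\lambda/3}=\Phi_u-\tfrac12e^{2\lambda}\le\tfrac34\Phi_u .
\]

Let $\Delta$ be the expected sum, over inspections, of $\KL({\rm Law}(A|Y,Z)\|\tilde W)$. Given $Z$, the labels are independent and uniform. By (F4),
\[
I({\bf A};Y|Z)\ge\Delta+\E\sum_{\rm inspections}\big(\log|\Lambda_u|+\log\tilde w(A)-\log\tilde\Phi\big).
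\]
The expected number of inspections of slot $u$ is $nTf_u+o(n)$, and $\log(4/3)>1/4$. Combining this with (\ref{identity})--(\ref{mean}) gives
\begin{equation}\label{excess}
{\cal E}\ge Q-2e^\lambda F/L-o(n),\qquad Q:=I(Z;Y)+F'/4+\Delta .
\end{equation}

\emph{Step 3: uninspected tests.} For a test $\xi=(r,u,j)$ with $4\le r\le n-1$, let
\[
B_\xi=\{Z_{r-3}=Z_{r-2}=\bot,\ Z_{r-1}=(u,j)\}.
\]
This event forces $\xi$ to be inspected, and $\PP(B_\xi)\ge1/(24T)$. Put $K_\xi=\KL({\rm Law}(Y|B_\xi)\|{\rm Law}(Y))$ and $\varphi_\xi=\PP(\xi\mbox{ fails}|B_\xi)$. Let $\Delta_\xi$ be the mean, given $B_\xi$, of this inspection's term in $\Delta$.

For fixed $r$, the events $B_\xi$ are distinct values of $(Z_{r-3},Z_{r-2},Z_{r-1})$. Applying (F4) to each residue class of $r$ modulo $3$ gives $\sum_\xi\PP(B_\xi)K_\xi\le3I(Z;Y)$. Therefore
\begin{equation}\label{sums}
\sum_\xi K_\xi\le72T\,I(Z;Y),\qquad\sum_\xi\varphi_\xi\le24TF',\qquad\sum_\xi\Delta_\xi\le24T\Delta .
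\end{equation}
By (F3) with $\phi=-\one\{\xi\mbox{ fails}\}$, we have $K_\xi+\varphi_\xi\ge(1-1/e)\PP(\xi\mbox{ fails})$. Summing gives $F\le192TQ$. By the choice of $L$, (\ref{excess}) becomes
\begin{equation}\label{half}
{\cal E}\ge Q/2-o(n).
\end{equation}

\emph{Step 4: the chance slot.} Let $\xi$ be the test of the chance slot in round $r$, and condition on $B_\xi$. By causality, $A$ is uniform and independent of $Y_{<r}$. For this slot, $W_u(\cdot|y)$ returns $y$ with probability $\beta=(e^{2\lambda}-1)/(e^{2\lambda}+2)\ge1/2$, and otherwise returns a uniform value.

Let $A'$ equal $C_r$ with probability $\beta$, and otherwise be drawn from ${\sf U}$. Whenever $\xi$ passes, $A'$ has conditional law $\tilde W$. By (F3), the laws of $(Y_{<r},A')$ and $(Y_{<r},A)$ are within $\sqrt{\Delta_\xi}+\varphi_\xi$. Their distance is exactly $\beta$ times the value of $\delta_r$ computed under $B_\xi$. Removing the conditioning changes $\delta_r$ by at most $2\sqrt{K_\xi}$. Thus
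\[
\delta_r\le2\big(\sqrt{\Delta_\xi}+\varphi_\xi+\sqrt{K_\xi}\big).
\]
Put $x=TQ/n$. By (\ref{sums}), the bound on $F$, and Cauchy--Schwarz,
\[
\bar\kappa\le192x+2\big(\sqrt{24x}+96x+\sqrt{72x}\big)\le384x+27\sqrt x .
\]
Since also $\bar\kappa\le2$, we get $\bar\kappa\le411\sqrt x$ in all cases. Finally, (\ref{half}) says that ${\cal E}/(nT)\ge x/(2T^2)-o(1)$.
\end{proof}

\subsection{Completeness}
\begin{theorem}\label{main}
Fix a rational $D\in(0,1)$. Restrict the gap problem to this $D$, to Hamming distortion, and to transition matrices with all entries positive.

1) The problem is {\rm EXPTIME}-complete. In particular, there is $c>0$ such that no deterministic algorithm solves it in time $O(2^{\ell^c})$.

2) For every fixed rational $\alpha>0$, its restriction to $\epsilon=1/\lceil N^\alpha\rceil$ is {\rm PSPACE}-complete.
\end{theorem}
\begin{proof}
Membership follows from Theorem~\ref{upper}. For hardness, take the game of Lemma~\ref{game}. If it is safe, Lemmas~\ref{achieve} and~\ref{converse} give $R^c(D_0)=R_0$. If it is $\tau$-losing, Lemma~\ref{transcript} gives $\bar\kappa\ge1/(4\tau)-o(1)$, so
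\[
R^c(D_0)\ge R_0+10^{-8}(T\tau)^{-2}.
\]

We first move the distortion level. Add disjoint edges to the graph until $1-1/T>D$, and put $\omega=D/D_0\in[D,1)$. Form the stationary chain that runs our source with probability $\omega$, and otherwise repeats one new letter forever. Revealing the component changes information by at most $\log2$. The new letter can be reproduced exactly at no further cost, and it is useless as an output on the other component. So the causal RDF of the mixture at $D$ is $\omega R^c(D_0)$. The two cases are now separated by at least $\Gamma=10^{-8}D(T\tau)^{-2}$.

Next we make the matrix positive. With $P,\pi$ denoting the mixture, let $P'(x,x')=(1-\eta)P(x,x')+\eta\pi(x')$. This matrix is positive and preserves $\pi$. The laws of $n$ letters under $P$ and $P'$ are within $n\eta$. For a fixed kernel, the distortions per letter differ by at most $n\eta$, and (F2) bounds the change in information. For either source, convexity gives $R_n^c(D-n\eta)\le R_n^c(D)+n\eta(\log N)/D$ when $n\eta\le D$. By Lemma~\ref{block}, the two causal RDFs at $D$ differ by
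\[
O\big((1/n+\sqrt{n\eta}/D)\log N\big).
\]
Take $\eta=n^{-3}$ and $n$ a large multiple of $(\log N)/(D\Gamma)$. The difference is then at most $\Gamma/8$, and $\eta$ has polynomially many bits.

Choose a rational $R$ with $\Gamma/8\le R-\omega R_0\le\Gamma/4$. Any $\epsilon\le\Gamma/4$ completes the reduction. For 1), take the least admissible $L$. The time bound follows from the time hierarchy theorem. For 2), $\tau$ is polynomial, so a polynomial $L$ satisfies $L^{-\alpha}\le\Gamma/4$.
\end{proof}

\begin{remark}
Part 1) excludes, unconditionally, any version of (\ref{tilt}) that yields $b$ digits of $R^c(D)$ in time polynomial in $b$ and the size of the source. Unless ${\rm PSPACE}={\rm EXPTIME}$, it also excludes any characterization that yields them in polynomial space. An example would be a grid search over an auxiliary distribution with polynomially many entries of polynomially many bits.
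\end{remark}

\section{Hardness at Fixed Precision}\label{fixed}
The exponential time hypothesis (ETH) implies that 3SAT with $n$ clauses cannot be solved in time $2^{o(n)}$ \cite{ipz}. We use Dinur's PCP theorem \cite{dinur}, followed by the linear-size reductions of \cite{py,petrank}, in this form. There are constants $d,\beta>0$ and a polynomial-time map from formulas with $n$ clauses to graphs of degree at most $d$ with $m\le n\,{\rm polylog}\,n$ edges. Satisfiable formulas give $3$-colorable graphs. For unsatisfiable formulas, every $3$-coloring has at least $\beta m$ monochromatic edges. The use of blocks of size $\sqrt m$ below follows birthday repetition \cite{aim}.

\begin{theorem}\label{eth}
Assume ETH and fix a rational $\epsilon\in(0,1]$. There is a constant $C$ such that the gap problem cannot be solved in time $\exp\big(\log^2N/(\log\log N)^C\big){\rm poly}(\ell)$. This holds for irreducible sources, $\{0,1\}$-valued distortion and $D=0$.
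\end{theorem}
\begin{proof}
Delete isolated vertices. Introduce a permutation $\sigma_v\in\Sym$ and a color $a_v$ for each vertex, and a permutation $g_{uv}$ for each edge. There are at most $5m$ variables. Each edge has two checks,
\[
g_{uv}=\sigma_u\sigma_v^{-1},\qquad a_u\ne g_{uv}(a_v).
\]
Each check has three variables and $36$ solutions. If both hold, then $\sigma_u^{-1}a_u\ne\sigma_v^{-1}a_v$. So in the unsatisfiable case every assignment violates at least $\beta m$ checks.

Let $T=\lceil\sqrt m\rceil$ and $k=\lceil8/\beta\rceil T$. Split the variables into $T$ blocks of size at most $5T$. The source has independent periods of length $T$. In each period it draws a uniform $k$-tuple $J$ of checks on pairwise disjoint edges, and a uniform solution $A$ of these checks. Its $t$th letter is $(t,J,A)$. The distortion is zero if the output is an assignment to block $t$ that agrees with $A$, and one otherwise. Then $\sqrt m\le\log N=O(\sqrt m\log m)$.

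At zero distortion, the output $Y$ of a period is a full assignment, and $(J,Y)$ determines $A$. The information in a period is therefore $k\log36+I(J;Y)$. By (F4), periods can be optimized separately.

Suppose $\gamma$ is a proper coloring. Let $\nu$ be the law of the assignment with independent uniform $\sigma_v$, with $a_v=\sigma_v\gamma(v)$ and $g_{uv}=\sigma_u\sigma_v^{-1}$. The variables of either check on $uv$ determine $(\sigma_u,\sigma_v)$. For the second check, this is because $a_u$ and $g_{uv}(a_v)$ are the values of $\sigma_u$ at two distinct colors. So each check sees a uniform solution, independently over disjoint edges. Drawing $Y$ from $\nu$ conditioned on agreeing with $A$ is causal, and it gives $I(J;Y)=0$.

In the unsatisfiable case, $J$ is uniform on at least $(2m-4dk)^k$ tuples. Given $Y$, it lies in a set of at most $((2-\beta)m)^k$ tuples. So $I(J;Y)\ge\beta k/4\ge2T$ for large $m$.

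Thus $R^c(0)$ equals $(k/T)\log36$ in one case and exceeds it by at least $2$ in the other. The instance is built in time $N^{O(1)}=2^{o(n)}$. For large $C$, the stated running time is also $2^{o(n)}$.
\end{proof}

\section{Realization by Finite-State Filters}\label{real}
The lower bounds of this section hold however much time is spent designing the filter. Let $M(N,\epsilon)$ be the least $M$ with the following property: every irreducible source and distortion on alphabets of size at most $N$ admit an $\epsilon$-optimal $M$-state filter at every $D$.

\begin{theorem}\label{memory}
There is an absolute $c>0$ such that, for all large $N$ and all $\epsilon\in[N^{-1/5},1]$,
\[
c\,\frac{\log^2N}{\epsilon}\le\log M(N,\epsilon)\le\frac{\log^2N}{\epsilon}.
\]
The lower bound holds already for $\{0,1\}$-valued distortion and $D=0$.
\end{theorem}
\begin{proof}
For the upper bound, use blocks of length $n=\lceil\log N/\epsilon\rceil$ in Lemma~\ref{block}. By (F1), the filter stores at most $n-1$ outputs.

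For the lower bound, put $k=\lfloor\frac14\log_2N\rfloor$, $T=\lfloor k/(121\epsilon)\rfloor$ and $m=kT$. For large $N$ we have $m\le1.8^k$. Let $b=\lceil6\cdot1.8^k\rceil$. There are tuples $E_1,\ldots,E_{2^k}\in\{1,\ldots,m\}^k$ such that every set of at least $m/10$ positions is avoided by fewer than $b$ of them. Indeed, choose the tuples independently and uniformly. A fixed set is avoided by $b$ or more with probability at most $(e\,1.8^k/b)^b<2^{-b}$, and there are at most $2^m\le2^b$ sets.

The source has independent periods of length $2T$. In each period it draws a uniform index $J\le2^k$. During the first $T$ steps it generates a uniform string $U\in\{0,1\}^m$, in fresh blocks of $k$ bits. A letter records the step, the index $J$, the current block if any, and the bits of $U$ generated so far at the positions in $E_J$. There are at most $2T\,2^{3k}\le N$ letters. Outputs lie in $\{0,1\}^k$. In the first half, zero distortion means reproducing the current block. In the second half the outputs form a string $V\in\{0,1\}^m$, and zero distortion means that each block of $V$ agrees with $U$ on $E_J$. Every other output has distortion one.

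At zero distortion, the information in a period is
\[
m\log2+I(J;U,V).
\]
The choice $V=U$ makes the second term vanish. By (F4), $R^c(0)=m\log2/(2T)$.

Take an $\epsilon$-optimal $M$-state filter at $D=0$. Replace each erroneous output by a fixed correct one. The filter still has $M$ states, and by Fano's inequality its rate is unchanged. So we may assume that it makes no errors.

Given the filter state and the source letter at the middle of a period, $U$ and $V$ are independent. Hence $I(U;V)\le\log(MN)$. Suppose that $\log(MN)\le m/10$. The expected fraction $p$ of positions where $U$ and $V$ differ satisfies $h(p)\ge\log2-0.1>h(1/4)$, so $p\ge1/4$. Consequently they differ in at least $m/10$ positions with probability at least $1/6$. Since $E_J$ avoids these positions, fewer than $b$ values of $J$ are then possible given $(U,V)$. For large $k$,
\[
I(J;U,V)\ge\tfrac16\log(2^k/b)\ge k/60 .
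\]
This holds in every period. By (F4), the rate exceeds $R^c(0)$ by at least $k/(120T)>\epsilon$, a contradiction. So $\log M>m/10-\log N=\Omega(\log^2N/\epsilon)$.
\end{proof}

\begin{remark}
A kernel that uses only $x_t$ and the last $K$ outputs is an $N^K$-state filter. In the range of Theorem~\ref{memory}, the worst-case order needed is thus $K=\Theta(\log N/\epsilon)$. In particular, the past in (\ref{tilt}) cannot be truncated at an order independent of $N$ and $\epsilon$. The proof also applies to a single period with zero distortion at each stage. So the reduction to kernels $q_t(y_t|y_{t-1},x_t)$ stated in \cite[Lemma 1]{hcs} does not hold for all finite Markov sources.
\end{remark}

\begin{theorem}\label{hammem}
For every $\alpha>0$ there is $c>0$ such that, for infinitely many $N$, some irreducible source with Hamming distortion has a level $D$ at which every $N^{-\alpha}$-optimal filter has at least $2^{N^c}$ states.
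\end{theorem}
\begin{proof}
Apply Section~\ref{ham} to the game whose state encodes $m$ trits, and whose only legal move shifts in the new trit. The game is safe, so $R^c(D_0)=R_0$. Choose an admissible $L$, polynomial in $m$, with $L^{-\alpha}\le10^{-6}(10mT)^{-2}$. By Lemma~\ref{converse}, an $N^{-\alpha}$-optimal $M$-state filter at $D_0$ has $\bar\kappa\le1/(10m)+o(1)$. So there are rounds $r-1,\ldots,r+m$ whose $\kappa$'s sum to at most $1/2$.

Let ${\bf c}=(c_r,\ldots,c_{r+m-1})$, as defined in (\ref{decode}). This string is a function of $Y_{<r+m}$, and its law is within $\delta_r+\cdots+\delta_{r+m-1}$ of uniform. If all these rounds are valid, ${\bf c}$ equals the state $s_{r+m}$, which is read from round $r+m$ alone.

The two strings are independent given the filter state and the source letter at the end of round $r+m-1$. A uniform string of $m$ trits can be recovered from a variable with $MN$ values with probability at most $MN3^{-m}$. Therefore $MN3^{-m}\ge1/2$. The claim follows because $N$ is polynomial in $m$.
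\end{proof}

\end{document}
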